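# A Subcubic Relation between Margin Complexity and SQ-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a sign-matrix of SQ-dimension $d$. Kallweit and Simon showed that the squared average margin complexity of $A$ under the hardest product distribution is $O(d^3)$, and hence so is the SQ-dimension of $A^\top$. We lower both bounds to $d^{9/4}$ times a power of $\log d$. The exponent cannot be lowered below 2, and for a fixed distribution on the rows the exponent 3 is optimal. We also show that this margin complexity equals the best generalized Forster bound, and that the classical Forster bound of a sub-matrix attains it up to a constant factor.

## 1 Introduction

A finite concept class can be written as a sign-matrix with one row per instance and one column per concept. Orthogonality inside this matrix obstructs learning in two ways. First, many almost orthogonal columns force a learner in the statistical query model of Kearns (1998) to ask many queries or very precise ones. This is measured by the SQ-dimension of Blum et al. (1994). Second, a small spectral norm rules out large margins, as shown by Forster (2002). This paper is about the price of converting the second obstruction into the first.

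Sherstov (2008) proved that a matrix of SQ-dimension $d$ has discrepancy $\Omega(d^{-2})$ under every product distribution. He deduced that its transpose has SQ-dimension $O(d^4)$. Kallweit and Simon (2011) sharpened this. With $\mathrm{mc}^\times(A)$ denoting the average margin complexity under the hardest product distribution, they proved
$$d<2\max_{p,q}\mathrm{FB}_{p,q}(A)^2\le 2\,\mathrm{mc}^\times(A)^2<2d(d+1)^2 , \tag{1}$$
which gives $\mathrm{SQdim}(A^\top)=O(d^3)$. Later work characterized distribution-independent SQ-learning (Feldman, 2017) and separated it from dimension complexity (Patel, 2026). To our knowledge, the exponent in (1) has not been improved.

The proof of (1) uses the same row distribution on both sides. We show that no argument of this kind can beat the exponent 3, and we obtain a smaller exponent by constructing a new distribution. Our results are as follows (see Section 2 for definitions).

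- In Section 3, we show that the middle inequality in (1) is an equality, and that sub-matrices $A''$ lose only a constant factor:
$$\max_{A''}\mathrm{FB}(A'')\le\max_{p,q}\mathrm{FB}_{p,q}(A)=\mathrm{mc}^\times(A)\le 39\max_{A''}\mathrm{FB}(A'') .$$
The corresponding upper bound of Kallweit and Simon has exponent 9.
- Sections 4, 5, and 6 prove the main result. For an absolute constant $C$ and $d=\mathrm{SQdim}(A)$:
$$\mathrm{SQdim}(A^\top)<2\,\mathrm{mc}^\times(A)^2=O\big(d^{9/4}\log^C(2d)\big) .$$
- In Section 6.1, we show that $9/4$ cannot be replaced by a number below 2, and that the exponent 3 is optimal when the row distribution is fixed.

We do not determine the best exponent in the main result. It lies in $[2,9/4]$.

## 2 Definitions, Notations, and Facts

**Vectors, Matrices, and Sets:** We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Vectors are multiplied entrywise, and $\vec1$ is the all-ones vector. For probability vectors $p,q$, let $P=\mathrm{diag}(p)$ and $Q=\mathrm{diag}(q)$. For a finite set $U$, the random subset $U_\tau$ contains each element independently with probability $\tau$. Logarithms are binary.

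**SQ-Dimension:** Let $\langle x,y\rangle_p=\sum_ip_ix_iy_i$. Then $\mathrm{SQdim}_p(A)$ is the largest $d$ such that some $d$ columns of $A$ satisfy $|\langle A_j,A_l\rangle_p|\le1/d$ for all $j\neq l$. We set $\mathrm{SQdim}(A)=\max_p\mathrm{SQdim}_p(A)$.

**Margin Complexity and the Forster Bound:** Let $\gamma_2^*(M)$ be the maximum of $\sum_{i,j}M_{i,j}\langle u_i,v_j\rangle$ over vectors $u_i,v_j$ of Euclidean norm at most 1. For $A\in\{-1,1\}^{m\times n}$, put
$$\overline{\mathrm{mc}}_{p,q}(A)=\frac1{\gamma_2^*(PAQ)},\qquad \mathrm{mc}^\times(A)=\max_{p,q}\overline{\mathrm{mc}}_{p,q}(A),\qquad \mathrm{FB}_{p,q}(A)=\frac1{\|P^{1/2}AQ^{1/2}\|_2},$$
and $\mathrm{FB}(A)=\sqrt{mn}/\|A\|_2$. Clearly $\mathrm{mc}^\times(A^\top)=\mathrm{mc}^\times(A)$. Semidefinite duality (Kallweit and Simon, 2011, Eq. (8)) gives
$$\gamma_2^*(M)=\min\left\{\frac12\Big(\sum_i\alpha_i+\sum_j\beta_j\Big):\begin{bmatrix}\mathrm{diag}(\alpha)&-M\\-M^\top&\mathrm{diag}(\beta)\end{bmatrix}\succeq0\right\}. \tag{2}$$

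**Tools:** We use the following published results.

- **(F1)** Let $v_i$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^\top\preceq I$ and $\mathbb E\|v_i\|_2^2\le\varepsilon$. Then $\|\sum_iv_iv_i^\top\|_2\le(1+\sqrt\varepsilon)^2$ with positive probability. Marcus et al. (2015, Theorem 1.4) state this with $=I$. Adding short deterministic vectors gives our form.
- **(F2)** Let $Z_1,\dots,Z_N$ be symmetric $s\times s$ martingale differences of norm at most $R$. The probability that both $\lambda_{\max}(\sum_aZ_a)\ge yR$ and $\|\sum_a\mathbb E[Z_a^2\mid\text{past}]\|_2\le R^2$ is at most $s\exp(-y^2/(2+2y/3))$ (Tropp, 2011).
- **(F3)** If a polynomial of degree $n$ is bounded in norm by 1 on $[0,1]$, then its $j$-th derivative is bounded there by $(2n^2)^j$. This is A. A. Markov's inequality. It extends to values in a normed space by applying linear functionals.
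- **(F4)** A polynomial $Y$ of degree $j$ in independent uniform signs satisfies $\mathbb E|Y|^\ell\le\ell^{j\ell/2}(\mathbb EY^2)^{\ell/2}$ for $\ell\ge2$ (Bonami, 1970).
- **(F5)** For a uniform sign vector $x$ and fixed $M,y$, we have $\Pr[\|Mx-y\|_2<\|M\|_F/2]\le2\exp(-\Omega(\|M\|_F^2/\|M\|_2^2))$ (Rudelson and Vershynin, 2013).

## 3 Average Margin Complexity and the Forster Bound

The first result is a rescaling argument of the kind used in Grothendieck–Pietsch factorization.

**Theorem 1** *For every sign-matrix $A$: $\mathrm{mc}^\times(A)=\max_{p,q}\mathrm{FB}_{p,q}(A)$.*

**Proof:** The inequality "$\ge$" is part of (1). For the converse, fix $p,q$ and discard the rows and columns of probability zero. Let $\alpha,\beta$ be optimal in (2) for $M=PAQ$. Their entries are positive because $M$ has no zero entry. The constraint in (2) says that $M'=\mathrm{diag}(\alpha)^{-1/2}M\,\mathrm{diag}(\beta)^{-1/2}$ has spectral norm at most 1.

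Put $a=\sum_ip_i^2/\alpha_i$ and $p'_i=p_i^2/(a\alpha_i)$, and define $b,q'$ from $q,\beta$ in the same way. By Cauchy–Schwarz, $1/a\le\sum_i\alpha_i$ and $1/b\le\sum_j\beta_j$. Hence
$$\frac1{\mathrm{FB}_{p',q'}(A)}=\frac{\|M'\|_2}{\sqrt{ab}}\le\Big(\sum_i\alpha_i\sum_j\beta_j\Big)^{1/2}\le\gamma_2^*(M).\qquad■$$

Next we select a square matrix, in the spirit of Lunin (1989).

**Lemma 2** *Let $k=\lfloor\mathrm{mc}^\times(A)^2\rfloor$. One can select $k$ rows and $k$ columns of $A$, with repetitions allowed, so that the resulting matrix $B$ satisfies $\|B\|_2\le3\sqrt k$.*

**Proof:** By Theorem 1, there are $p,q$ with $\|P^{1/2}AQ^{1/2}\|_2^2\le1/k$. Apply (F1) with $\varepsilon=1$ to $k$ independent copies of $P^{1/2}A_j$, where $j\sim q$. This selects $k$ columns, forming a matrix $A'$ with $\|P^{1/2}A'\|_2^2\le4$.

Now apply (F1) with $\varepsilon=1/4$ to $k$ independent rows of $A'$, drawn according to $p$ and divided by $2\sqrt k$. We get $\|B\|_2^2/(4k)\le9/4$. ■

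**Corollary 3** *With $A''$ ranging over the sub-matrices of $A$: $\max_{A''}\mathrm{FB}(A'')\le\mathrm{mc}^\times(A)\le39\max_{A''}\mathrm{FB}(A'')$.*

**Proof:** For the first inequality, take $p,q$ uniform on the rows and columns of $A''$. For the second, note that $\|B\|_2^2\le9k$ allows at most 9 repetitions of a row or column. Removing repetitions leaves a sub-matrix with $\mathrm{FB}(A'')\ge(k/9)/(3\sqrt k)$. Finally, $k\ge\mathrm{mc}^\times(A)^2/2$. ■

## 4 Products of Two Columns

From here through Theorem 11, $B$ is a $k\times k$ sign-matrix with $\|B\|_2\le3\sqrt k$, and $k$ exceeds a sufficiently large constant. The notation $\tilde O$ hides a fixed power of $\log k$.

We seek many columns and a row distribution that is almost orthogonal to all their pairwise products. The natural attempt is to project $\vec1$ away from these products. This is unstable when two products nearly coincide. We therefore add the normalized differences of such products to the system. In this section we show that the enlarged system has small norm and is well conditioned on almost all sets of at most seven columns. Section 5 extrapolates from these sets to large ones, and Section 6 makes the resulting weights non-negative.

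For a set $\Omega$ of at least $k/2$ rows, we restrict the columns $B_j$ to $\Omega$. We give $\mathbb R^\Omega$ the inner product $\langle f,g\rangle=|\Omega|^{-1}\sum_{r\in\Omega}f(r)g(r)$, with norm $\|\cdot\|$. Then
$$\sum_j\langle B_j,f\rangle^2\le18\|f\|^2 . \tag{3}$$
Let $\theta\in(0,1/2)$ be a small absolute constant, to be fixed in Lemma 7. Four sign vectors are *linked* if the mean of their product over $\Omega$ has absolute value at least $\theta$. We write $\sigma$ for the sign of that mean. By (3), any three columns are linked with only $O(1)$ columns.

### 4.1 Choosing the Rows

The entropy argument below is a variant of the conditioning technique known as pinning or correlation rounding (see Raghavendra and Tan, 2012).

**Lemma 4** *There is a set $\Omega$ of at least $k/2$ rows such that, for every $f\in\mathbb R^\Omega$,*
$$\sum\frac{\langle g,f\rangle^2}{\|g\|^2+1/k}=O(k^2\log^3k)\,\|f\|^2 .$$
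*The sum is over all $(a,b,a',b')\in[k]^4$ whose columns are linked, and $g=B_aB_b-\sigma B_{a'}B_{b'}$.*

**Proof:** Consider the list of the $2k^2$ vectors $\pm B_aB_{a'}$. For a set $J$ of rows, let $H(J)$ be the entropy of the restriction to $J$ of a uniformly random member $h$ of the list. Put
$$\mathcal E=\{2^i/k:0\le i\le\lceil\log k\rceil+1\},\qquad\Phi(\Omega)=\sum_{\eta\in\mathcal E}\mathbb E\,H(\Omega_{1/(\eta k)}).$$
Then $0\le\Phi\le\kappa:=|\mathcal E|\log(2k^2)=O(\log^2k)$.

Choose $\Omega$ to minimize $\Phi(\Omega)-2\kappa|\Omega|/k$. Comparison with the set of all rows shows $|\Omega|\ge k/2$. For $r\in\Omega$, comparison with $\Omega\setminus\{r\}$ shows
$$\sum_{\eta\in\mathcal E}\frac1{\eta k}\,\mathbb E\big[H(J_\eta\cup\{r\})-H(J_\eta)\big]\le\frac{2\kappa}k,\qquad J_\eta=(\Omega\setminus\{r\})_{1/(\eta k)} .$$

Fix $\eta\in\mathcal E$ and draw $J=\Omega_{1/(\eta k)}$. By the last display, the conditional entropy of $h(r)$ given $h|_J$ has expectation at most $2\kappa\eta$, for every $r\in\Omega$. Let $\bar h$ be the entrywise majority of the list members that agree with $h$ on $J$, with ties resolved as $+1$. The error probability of a majority prediction is at most the conditional entropy. Therefore
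$$\mathbb E_J\sum_h\|(h-\bar h)f\|^2\le16\kappa\eta k^2\|f\|^2 . \tag{4}$$

Take a linked quadruple with $\|g\|^2\le\eta$, and put $h=\sigma B_aB_{a'}$ and $h'=B_bB_{b'}$. Then $g=\sigma B_bB_{a'}(h-h')$, so $h$ and $h'$ differ in at most $\eta k/4$ rows of $\Omega$. With probability at least $3/4$ they agree on $J$. In that case $\bar h=\bar h'$, and
$$\langle g,f\rangle^2\le2\langle B_b,B_{a'}(h-\bar h)f\rangle^2+2\langle B_{a'},B_b(h'-\bar h')f\rangle^2 .$$
To sum the first term, fix $(a,a',\sigma)$. Each $b$ occurs with $O(1)$ values of $b'$, so (3) bounds the sum by $O(\|(h-\bar h)f\|^2)$. The second term is treated in the same way with $(b,b')$ fixed.

By (4), the quadruples with $\|g\|^2\le\eta$ thus satisfy $\sum\langle g,f\rangle^2=O(\kappa\eta k^2)\|f\|^2$. Every linked quadruple has some $\eta\in\mathcal E$ with $\|g\|^2\le\eta\le2(\|g\|^2+1/k)$. Dividing by $\eta$ and summing over $\mathcal E$ completes the proof. ■

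### 4.2 Choosing the Columns

Fix $\Omega$ as in Lemma 4, and set
$$N=\lfloor\sqrt k/\log k\rfloor,\qquad t=k^{-1/18},\qquad\lambda=t^{-8}=k^{4/9}.$$
Draw columns $x_1,\dots,x_N$ of $B$ independently and uniformly. For a pair $e=\{a,b\}\subseteq[N]$, let $x_e=x_ax_b$. A 4-set $T\subseteq[N]$ is *linked* if its columns are. By (3), if $v$ does not depend on $x_a$, then
$$\mathbb E_{x_a}\langle x_e,v\rangle^2=O(\|v\|^2/k)\quad(a\in e),\qquad\Pr_{x_a}[T\text{ linked}]=O(1/k)\quad(a\in T). \tag{5}$$
We refer to an application of (5) as *averaging over $a$*.

Extend $\mathbb R^\Omega$ to a Euclidean space $\mathcal H$ by adding one new orthonormal direction $\delta_e$ for each pair. For $v\in\mathcal H$, write $v^0$ for its component in $\mathbb R^\Omega$ and $v^1=v-v^0$. We define two kinds of *atoms*.

- Each pair $e$ has the *pair atom* $y_e=x_e+\lambda^{-1/2}\delta_e$. It *uses* $e$ and has *support* $e$.
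- Each of the three splittings of a linked 4-set $T$ into pairs $e,e'$ has the *difference atom* $u=(y_e-\sigma y_{e'})/\|y_e-\sigma y_{e'}\|$, with the order of $e,e'$ fixed arbitrarily. It *uses* $e,e'$ and has *support* $T$.

Since $\|y_e-\sigma y_{e'}\|^2=\|x_e-\sigma x_{e'}\|^2+2/\lambda$, every atom $u$ satisfies
$$\langle u,v\rangle^2\le\lambda\sum_{e\text{ used by }u}\langle y_e,v\rangle^2\quad(v\in\mathcal H),\qquad|u^0(r)|\le\sqrt{2\lambda}\quad(r\in\Omega). \tag{6}$$
Let $uu^*$ be the operator $v\mapsto\langle u,v\rangle u$. For $S\subseteq[N]$, let $K_S$ be the sum of $uu^*$ over the atoms supported in $S$.

We need a matrix analogue of the concentration bound of Kim and Vu (2000). Its proof is in Section A.

**Lemma 5** *Let $j\le4$. For each $j$-set $V\subseteq[N]$, let $h_V$ be a positive semidefinite operator on $\mathcal H$ that depends only on $x_V=(x_a)_{a\in V}$. Suppose that $\|\sum_{V\supseteq W}\mathbb E[h_V\mid x_W]\|\le\beta$ for all $W$, including $W=\emptyset$, and all outcomes. Then $\|\sum_Vh_V\|=O(\beta\log^jk)$ with probability $1-o(1)$.*

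A 7-set $V$ is *exceptional* if it is the union of two linked 4-sets $T,T'$. Its *blocks* are the set of atoms supported in $T$, the set of atoms supported in $T'$, and the nine singletons $\{y_e\}$ given by the remaining pairs in $V$. Put
$$\omega(V)=\sum_{\text{blocks }\mathcal C\ne\mathcal C'}\ \sum_{u,u'\in\mathcal C}\ \sum_{u''\in\mathcal C'}\langle u,\vec1\rangle^2\langle u',u''\rangle^2 .$$
Part 2 of the next lemma ensures that $V$ determines $\{T,T'\}$ wherever we use this notation.

**Lemma 6** *There are an outcome $x_1,\dots,x_N$ and a set $\mathcal P\subseteq[N]$ with $|\mathcal P|\ge N/2$ such that the following hold within $\mathcal P$.*

1. *$\|K_{\mathcal P}\|\le\Lambda:=\log^5k$.*
2. *No two linked 4-sets share exactly three elements, and no exceptional set contains a third linked 4-set.*
3. *$|\langle u,u'\rangle|\le\theta$ if $u,u'$ are distinct pair atoms with intersecting supports. The same holds if they are difference atoms that use no common pair and whose supports share at least two elements.*
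4. *The sum of $\omega(V)$ over all exceptional $V$ is $\tilde O(t)$.*

**Proof:** We show that, with probability $1-o(1)$, each property holds after deleting $o(N)$ indices.

*Part 1.* We verify the hypothesis of Lemma 5 with $\beta=O(1)$ for both kinds of atoms. Note that $uu^*\preceq2u^0u^{0*}+2u^1u^{1*}$, and that $u^1u^{1*}\preceq\sum_{e\text{ used by }u}\delta_e\delta_e^*$. For pair atoms the hypothesis now follows from (5) and $N^2\le k$.

For difference atoms, let $h_T$ be the sum of $uu^*$ over the three splittings if $T$ is linked, and zero otherwise. If $|W|\ge2$, the conditional expected number of linked $T\supseteq W$ is $O(1)$, which suffices.

If $|W|\le1$, the same bound holds for the number of linked $T\supseteq e\cup W$, for each pair $e$. This takes care of the components $u^1$. For the components $u^0$ there are two cases.

- If $W=\emptyset$, Lemma 4 gives the bound $O(N^4k^{-2}\log^3k)=O(1)$.
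- If $|W|=1$, apply (6). For a used pair $e$, average over an element of $T\setminus(e\cup W)$ and then over an element of $e\setminus W$. This gives $O(\lambda N^3/k^2)=O(1)$.

Hence $\|K_{[N]}\|\le\Lambda$ with probability $1-o(1)$.

*Part 2.* The expected number of pairs of linked 4-sets sharing three elements is $O(N^5/k^2)=o(N)$.

Suppose an exceptional set $T\cup T'$ contains a third linked set $T''$. Then $T''$ meets one of the two, say $T$, in at least two elements. Average over an element of $T'\setminus(T\cup T'')$, then one of $T''\setminus T$, and then one of $T$. The expected number of such triples is $O(N^7/k^3)=o(N)$. Delete all indices involved in either kind of configuration.

*Part 3.* For pair atoms, $\langle y_{\{a,b\}},y_{\{a,c\}}\rangle=\langle y_{\{b,c\}},\vec1\rangle$. For the three difference atoms $u,u',u''$ of a linked set, say $\{1,2,3,4\}$, we use
$$\langle x_1x_2-\sigma x_3x_4,\ x_1x_3-\sigma x_2x_4\rangle=2\langle x_2x_3-\sigma x_1x_4,\vec1\rangle .$$
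The three normalizing factors are equal, so $|\langle u,u'\rangle|\le\sqrt{2\lambda}\,|\langle u'',\vec1\rangle|$. Both cases are therefore settled by deleting the supports of all atoms with $|\langle u,\vec1\rangle|>\theta/\sqrt{2\lambda}$. By Part 1 there are only $O(\lambda\Lambda)=o(N)$ of them.

By Part 2, it remains to consider supports $T,T'$ with $|T\cap T'|=2$. One of the atoms, say $u'$ with support $T'$, does not use the pair $T\cap T'$. So each pair $f$ used by $u'$ contains exactly one element of $T'\setminus T$. Apply (6) to $u'$. Average over the element of $T'\setminus(T\cup f)$, then over the element of $f\setminus T$, and then over an element of $T$. This gives
$$\mathbb E\big[\mathbf 1[T,T'\text{ linked}]\,\langle u,u'\rangle^2\big]=O(\lambda/k^3).$$
The expected number of violations is $O(\lambda N^6/k^3)=o(N)$, and we delete their indices.

*Part 4.* Fix 4-sets $T,T'$ sharing one element. Consider a term of $\omega$, multiplied by the indicator that both sets are linked. By (6), at the cost of a factor $O(\lambda)$ we may replace $u''$ by $x_f$, where the pair $f$ is used outside $\mathcal C$. We claim that the resulting expectation is $\tilde O(k^{-4})$.

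- Suppose $\mathcal C$ is the block of $T$ (the block of $T'$ is symmetric). Average over an element of $T'\setminus(T\cup f)$ and then over one of $f\setminus T$. What remains is $\mathbb E[\mathbf 1[T\text{ linked}]\langle u,\vec1\rangle^2]$. This is $\tilde O(k^{-2})$, by (5) for a pair atom and by Lemma 4 for a difference atom.
- Suppose $\mathcal C=\{y_e\}$. Some element of the symmetric difference of $T$ and $T'$ lies outside $e\cup f$, say in $T'$. Average over it. Since $e\not\subseteq T$, we have $T\not\subseteq e\cup f$. Average over an element of $T\setminus(e\cup f)$, then one of $f\setminus e$, and then one of $e$.

Summing over $T,T'$ gives expectation $\tilde O(\lambda N^7/k^4)=\tilde O(\lambda/\sqrt k)=\tilde O(t)$. With one more factor $\log k$, the bound holds with probability $1-o(1)$. ■

From now on, this outcome and $\mathcal P$ are fixed, and all atoms are supported in $\mathcal P$.

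### 4.3 Sets of at most Seven Columns

**Lemma 7** *For sufficiently small $\theta$, there is an absolute constant $c>0$ such that the following holds for every $V\subseteq\mathcal P$ with $|V|\le7$.*

1. *If $V$ is not exceptional, then $K_V$ has no eigenvalue in $(0,c)$.*
2. *If $V$ is exceptional, then every unit eigenvector $v$ of $K_V$ with eigenvalue $\mu\in(0,c)$ satisfies $\mu\langle v,\vec1\rangle^2=O(\omega(V))$.*

**Proof:** At most 126 atoms are supported in $V$. Let $\Gamma$ be their Gram matrix. Suppose they are partitioned into blocks $\mathcal C$ such that no $\Gamma_{\mathcal C,\mathcal C}$ has an eigenvalue in $(0,c_0)$. Let $v$ be a unit eigenvector of $K_V$ with eigenvalue $0<\mu<c_0/2$.

The vector $z=(\langle u,v\rangle/\sqrt\mu)_u$ is then a unit eigenvector of $\Gamma$. Its restriction $z_{\mathcal C}$ lies in the range of $\Gamma_{\mathcal C,\mathcal C}$. With $\bar{\mathcal C}$ denoting the complement of $\mathcal C$, it satisfies $(\Gamma_{\mathcal C,\mathcal C}-\mu I)z_{\mathcal C}=-\Gamma_{\mathcal C,\bar{\mathcal C}}z_{\bar{\mathcal C}}$. Hence
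$$\|z_{\mathcal C}\|_2\le\frac2{c_0}\|\Gamma_{\mathcal C,\bar{\mathcal C}}\|_F . \tag{7}$$

*Part 1.* Any two linked 4-sets in $V$ share exactly two elements. Join two disjoint pairs in $V$ if their union is linked. Two neighbors of the same pair must be disjoint, so no pair has three neighbors. A path $e_1,e_2,e_3,e_4$ is impossible as well, since $e_1\cup e_2$ and $e_3\cup e_4$ would share exactly one element. Thus every component consists of at most three pairs, and these are disjoint. Let a block consist of the atoms that use the pairs of one component.

We claim that every $w$ in the span of a block is a combination of its atoms with coefficients $O(\|w\|)$, with constants independent of $\theta$. By Cauchy–Schwarz, this implies that $\sum_{u\in\mathcal C}\langle u,w\rangle^2\ge c_0\|w\|^2$ for an absolute $c_0\in(0,1)$, as required for (7).

Consider a component with three pairs $e_1,e_2,e_3$. Choose $Y_i=\pm y_{e_i}$ so that the sign vectors $Y_i^0$ all agree on a fraction $\rho_0\ge1/4$ of $\Omega$. Let $\rho_i$ be the fraction on which $Y_i^0$ differs from both others, and number the pairs so that $\rho_1\le\rho_2,\rho_3$. For $w=\sum_ia_iY_i$ and $s=\sum_ia_i$,
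$$\|w\|^2=\rho_0s^2+\sum_i\rho_i(s-2a_i)^2+\sum_ia_i^2/\lambda .$$
So $|s|\le2\|w\|$ and $a_i^2(\rho_i+1/\lambda)=O(\|w\|^2)$. Moreover $\|Y_i-Y_1\|^2\le8(\rho_i+1/\lambda)$. Every summand in
$$w=sY_1+\sum_{i>1}a_i(Y_i-Y_1)$$
therefore has norm $O(\|w\|)$. If $\langle Y_1,Y_i\rangle\ge\theta$, then $Y_i-Y_1$ is a multiple of a difference atom of the block. Otherwise $\|Y_i-Y_1\|\ge1$, so $|a_i|=O(\|w\|)$ and the pair atoms suffice. For two pairs, the same argument applies with $\rho_1=0$ and $\rho_2$ the fraction of disagreements. One pair is trivial. This proves the claim.

Now consider atoms from different blocks. Two atoms of the same kind have inner product at most $\theta$ in absolute value, by Lemma 6 and the definition of the components. For a pair atom $y_f$ and a difference atom $u$ arising from $g=x_e-\sigma x_{e'}$, the entries of $g$ lie in $\{0,\pm2\}$, and so
$$|\langle x_f,g\rangle|\le\min\{2\theta,\|g\|^2/2\}\le\sqrt\theta\,\|g\| .$$
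Thus $|\langle y_f,u\rangle|\le\sqrt\theta$. For small enough $\theta$, (7) contradicts $\|z\|_2=1$. So $K_V$ has no eigenvalue in $(0,c_0/2)$.

*Part 2.* By Lemma 6, the blocks of an exceptional set partition its atoms. By Part 1 applied to $T$ and $T'$, we may use (7) with $c_0/2$ in place of $c_0$. For $\mu<c:=c_0/4$, it yields
$$\mu\langle v,\vec1\rangle^2=\Big(\sum_uz_u\langle u,\vec1\rangle\Big)^2=O\Big(\sum_{\mathcal C}\|z_{\mathcal C}\|_2^2\sum_{u\in\mathcal C}\langle u,\vec1\rangle^2\Big)=O(\omega(V)).\qquad■$$

## 5 The Extrapolation Trick

Bourgain and Tzafriri (1991) bounded norms of random sub-matrices by viewing an expectation as a polynomial in the sampling rate and applying a Markov-type inequality (see Tropp, 2008, for an exposition). We apply their idea to an error that almost vanishes on small sets.

Every function $\phi$ from the subsets of $\mathcal P$ to a normed space has a unique expansion
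$$\phi(S)=\sum_{V\subseteq S}\hat\phi(V),\qquad\hat\phi(V)=\sum_{W\subseteq V}(-1)^{|V\setminus W|}\phi(W).$$
Its *degree* is the largest $|V|$ with $\hat\phi(V)\ne0$. This is its degree as a multilinear polynomial in the indicators of the events $a\in S$. Let $\phi_j(S)$ be the part of the expansion with $|V|=j$.

**Lemma 8** *Let $\phi$ have degree $\tilde O(1)$ and satisfy $\|\phi(S)\|\le\beta$ for all $S$. Then, for all $U\subseteq\mathcal P$ and $j\le8$,*
$$\|\phi_j(U)\|=\tilde O(\beta)\qquad\text{and}\qquad\Big\|\mathbb E\,\phi(U_t)-\sum_{i<j}t^i\phi_i(U)\Big\|=\tilde O(\beta t^j).$$

**Proof:** The polynomial $\tau\mapsto\mathbb E\,\phi(U_\tau)=\sum_i\tau^i\phi_i(U)$ is bounded by $\beta$ on $[0,1]$. Apply (F3) and Taylor's theorem. ■

As a substitute for the projection away from the atoms in $S$, we use
$$F(S)=(I-K_S/\Lambda)^D,\qquad D=\lceil\Lambda\log^2k\rceil .$$
Since $0\preceq K_S\preceq K_{\mathcal P}\preceq\Lambda I$, we have $\|F(S)\|\le1$. The degree of $F$ is at most $4D$. Define $G(S)=\sum_{j=1}^7F_j(S)$. Lemma 8 shows that
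$$\|F_j(S)\|=\tilde O(1)\qquad\text{for all }S\subseteq\mathcal P\text{ and }j\le7. \tag{8}$$

**Lemma 9** *Let $\psi\in\mathbb R^\Omega$ satisfy $\|\psi-\vec1\|^2=\tilde O(t)$. Then, uniformly over $U\subseteq\mathcal P$,*
$$\mathbb E\sum_{e\subseteq U_t}\langle\psi+G(U_t)\psi,\,y_e\rangle^2=\tilde O(t^8).$$

**Proof:** Put $\mathrm{err}_f(S)=\langle F(S)f,K_SF(S)f\rangle$, so that $0\le\mathrm{err}_f\le\Lambda\|f\|^2$. For $S=U_t$, the sum in question is at most
$$4\,\mathrm{err}_{\vec1}(S)+4\,\mathrm{err}_{\psi-\vec1}(S)+2\Lambda\|(F(S)-I-G(S))\psi\|^2 .$$
Each of these three functions of $S$ has degree $\tilde O(1)$.

The third is $\tilde O(1)$ by (8) and vanishes for $|S|\le7$. By Lemma 8 with $j=8$, its expectation is $\tilde O(t^8)$.

For the other two, note that $\mu(1-\mu/\Lambda)^{2D}\le k^{-10}$ for $\mu\in[c,\Lambda]$. Let $|V|\le7$. Lemma 7 gives $\mathrm{err}_f(V)\le k^{-10}\|f\|^2$ if $V$ is not exceptional, and $\mathrm{err}_{\vec1}(V)\le k^{-10}+O(\omega(V))$ if it is. Since $N\le\sqrt k$, the parts of degree at most 6 of both functions are $O(k^{-6})$.

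The function $\mathrm{err}_{\psi-\vec1}$ is bounded by $\tilde O(t)$, so Lemma 8 with $j=7$ bounds its expectation by $\tilde O(t^8)$. The part of degree 7 of $\mathrm{err}_{\vec1}$ is $\tilde O(t)$ by Part 4 of Lemma 6. So Lemma 8 with $j=8$ bounds its expectation by $\tilde O(t^8)$ as well. ■

## 6 SQ-Dimension and Margin Complexity

Lemma 9 produces weights that may be negative. To deal with this, we need a moment bound, whose proof is in Section B.

**Lemma 10** *Let $w$ be a real function of degree at most 7 on the subsets of $\mathcal P$, with $w(\emptyset)=0$ and $|\hat w(V)|\le\alpha$ for all $V$. Put $\nu=(\sum_{j=1}^7\mathbb E\,w_j(\mathcal P_{1/2})^2)^{1/2}$. Then, for every even $\ell\ge2$,*
$$\big(\mathbb E\,w(\mathcal P_t)^\ell\big)^{1/\ell}=O\big(\ell^7(\alpha+\sqrt t\,\nu)\big).$$

We will choose initial weights $\psi$ that dominate the fluctuations of their own correction, much as in the majorant construction of Rubio de Francia (1984).

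**Theorem 11** *There is an absolute constant $C$ such that, for all sufficiently large $k$, every $B\in\{-1,1\}^{k\times k}$ with $\|B\|_2\le3\sqrt k$ satisfies $\mathrm{SQdim}(B)\ge k^{4/9}/\log^Ck$.*

**Proof:** *The initial weights.* Let $\varepsilon=1/(D\sqrt\lambda\log^8k)$. For $\psi\in\mathbb R^\Omega$ and $a\in\mathcal P$, let $\pi_a$ be the point of $[0,1]$ nearest to
$$2-\max_u|\langle u,\psi\rangle|/\varepsilon ,$$
where $u$ ranges over the atoms whose support contains $a$. Let the random set $U\subseteq\mathcal P$ contain each $a$ independently with probability $\pi_a$. Define
$$w(S)=\mathbb E_U\,G(S\cap U)\psi\in\mathcal H .$$
Thus $\hat w(V)=(\prod_{a\in V}\pi_a)\hat F(V)\psi$ for $1\le|V|\le7$, and all other coefficients vanish. By (8), $\|w_j(S)\|=\tilde O(\|\psi\|)$ for all $S$ and $j$.

For $r\in\Omega$, let $\nu(r)$ be the quantity from Lemma 10 for the real function $S\mapsto w(S)^0(r)$. The vector $\nu$ depends continuously on $\psi$ and satisfies $\|\nu\|=\tilde O(\|\psi\|)$. Hence the map
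$$\psi\mapsto\vec1+\sqrt t\,(\log^8k)\,\nu$$
sends the ball $\|\psi\|\le2$ continuously into itself. Let $\psi$ be a fixed point, which exists by Brouwer's theorem. Then, for all $r\in\Omega$,
$$\psi(r)\ge1,\qquad\sqrt t\,\nu(r)\le\psi(r)/\log^8k,\qquad\|\psi-\vec1\|^2=\tilde O(t). \tag{9}$$

*The negative part.* Suppose $\hat w(V)\ne0$. Then $|\langle u,\psi\rangle|\le2\varepsilon$ for all atoms supported in $V$. For $W\subseteq V$, let $\Gamma$ be the Gram matrix of the atoms supported in $W$. The vector $(F(W)-I)\psi$ is the combination of these atoms with coefficient vector
$$-\frac1\Lambda\sum_{i<D}(I-\Gamma/\Lambda)^i\,(\langle u,\psi\rangle)_u ,$$
whose norm is $O(D\varepsilon)$. By (6), every entry of $\hat w(V)^0$ is therefore $O(D\varepsilon\sqrt\lambda)=O(\log^{-8}k)$.

Draw $S=\mathcal P_t$ and let $\ell=2\lceil\log k\rceil$. Lemma 10 and (9) give
$$\big(\mathbb E\,|w(S)^0(r)|^\ell\big)^{1/\ell}=O(\psi(r)/\log k). \tag{10}$$
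Write $\psi+w(S)^0=z^+-z^-$ for the decomposition into positive and negative parts. By (10),
$$\mathbb E\,z^-(r)^2\le\psi(r)^2\,\mathbb E\,|w(S)^0(r)/\psi(r)|^\ell\le k^{-10}\psi(r)^2 .$$
Also $\mathbb E\|w(S)^0\|^2=o(1)$ by (10). So $\langle z^+,\vec1\rangle\ge1/2$ with probability $1-o(1)$.

*The correlations.* At most $4\Lambda/\varepsilon^2=o(N)$ atoms have $|\langle u,\psi\rangle|>\varepsilon$. Hence $\pi_a=1$ for all but $o(N)$ indices in $\mathcal P$. With probability $1-o(1)$, the set $S'=\{a\in S:\pi_a=1\}$ therefore has at least $tN/4\ge k^{4/9}/(5\log k)$ elements. For each pair $e\subseteq S'$,
$$\langle z^+,x_e\rangle=\langle\psi+w(S),y_e\rangle-\lambda^{-1/2}\langle w(S),\delta_e\rangle+\langle z^-,y_e\rangle .$$
For each of the three terms, we bound the expected sum of its squares over $e\subseteq S'$.

- Take $U$ independent of $S$. Almost surely $S'\subseteq S\cap U$, and given $U$, the set $S\cap U$ is distributed as $U_t$. By Jensen's inequality and Lemma 9, the first term contributes $\tilde O(t^8)$.
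- The second contributes at most $\mathbb E\|w(S)\|^2/\lambda=\tilde O(t^8)$.
- The third contributes at most $\Lambda\,\mathbb E\|z^-\|^2\le4\Lambda k^{-10}$.

Let $p$ be the probability vector proportional to $z^+$ on $\Omega$ and zero elsewhere. We conclude that there is an outcome of $S$ with $|S'|\ge k^{4/9}/(5\log k)$ and
$$\sum_{\{a,b\}\subseteq S'}\langle x_a,x_b\rangle_p^2\le Lk^{-4/9},\qquad\text{where }10\log k\le L=\tilde O(1).$$
Put $d=\lfloor k^{4/9}/L\rfloor$, so that $|S'|\ge2d$. At most $d^2Lk^{-4/9}\le d$ pairs have $|\langle x_a,x_b\rangle_p|>1/d$. Deleting one element of each such pair leaves at least $d$ columns. Thus $\mathrm{SQdim}_p(B)\ge d$. ■

We can now assemble the main result.

**Corollary 12** *There is an absolute constant $C$ such that, for every sign-matrix $A$ and $d=\mathrm{SQdim}(A)$,*
$$\max\{d,\ \mathrm{SQdim}(A^\top)\}<2\max_{p,q}\mathrm{FB}_{p,q}(A)^2=2\,\mathrm{mc}^\times(A)^2=O\big(d^{9/4}\log^C(2d)\big).$$

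**Proof:** The inequality follows from (1) for $A$ and $A^\top$, and the first equality is Theorem 1. Let $k$ and $B$ be as in Lemma 2. We may assume that $k$ is large. A distribution on the rows of $B$ induces one on the rows of $A$, and an almost orthogonal family contains no repeated column. So $d\ge\mathrm{SQdim}(B)$. By Theorem 11, $\log k=O(\log d)$ and $k\le d^{9/4}(\log k)^{O(1)}$. Finally, $\mathrm{mc}^\times(A)^2<k+1$. ■

By Grothendieck's inequality, $\gamma_2^*(PAQ)$ is within a constant factor of the discrepancy of $A$ under $p\times q$ (see Linial and Shraibman, 2009). So $A$ has discrepancy $\Omega(d^{-9/8}/\log^C(2d))$ under every product distribution. The exponent is 2 in Sherstov's bound and $3/2$ in the bound implied by (1).

### 6.1 Lower Bounds on the Exponent

We first show that the change of distribution cannot be avoided.

**Theorem 13** *For infinitely many $d$, there are $A$ and $p$ with $\mathrm{SQdim}_p(A)=d$ and $\max_q\mathrm{FB}_{p,q}(A)^2\ge d^3/32$.*

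**Proof:** Let $n\geq4$ be a power of 4. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $n$ with its diagonal replaced by zeros, so that $\|H\|_2\le2\sqrt n$. Take a centered Gaussian vector with covariance $I+H/(2\sqrt n)$. The vector of its signs has covariance $I+\alpha H$, where
$$\frac1{\pi\sqrt n}\le\alpha=\frac2\pi\arcsin\frac1{2\sqrt n}\le\frac1{2\sqrt n}.$$
Concatenate $d=4\sqrt n$ independent copies of this sign vector. Let the rows of $A$ be the possible outcomes, and let $p$ be their distribution.

Columns from different copies are orthogonal. Columns from the same copy have correlation of absolute value $\alpha>1/d$. Hence $\mathrm{SQdim}_p(A)=d$. On the other hand $\|A^\top PA\|_2\le2$, so the uniform $q$ gives $\mathrm{FB}_{p,q}(A)^2\ge dn/2=d^3/32$. ■

**Theorem 14** *For all large $k$, there is a sign-matrix $A$ with $\mathrm{SQdim}(A^\top)=k$ and $\mathrm{SQdim}(A)=O(\sqrt k\log k)$.*

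**Proof:** Let $A$ be a uniformly random $k\times k^3$ sign-matrix. By Hoeffding's inequality, with probability $1-o(1)$ any two rows have correlation at most $1/k$ in absolute value under the uniform distribution. Then $\mathrm{SQdim}(A^\top)=k$.

Let $d=\lceil C\sqrt k\log k\rceil$ for a large constant $C$, and suppose that $\mathrm{SQdim}(A)\ge d$. Round the entries of a witnessing distribution down to multiples of $1/(kd)$. This gives a vector $p$ of total mass in $[1/2,1]$ and columns $x_1,\dots,x_d$ with
$$|\langle x_i,x_j\rangle_p|\le2/d\qquad(i\ne j). \tag{11}$$
There are at most $(kd+1)^kk^{3d}\le 2^{3k\log k}$ choices of $p$ and of the column indices. Fix one.

By dyadic pigeonholing, there are $v>0$ and a set $J$ of rows of mass $\rho=\Omega(1/\log k)$ on which $v\le p_r<2v$. For $j>d/2$, condition on $x_1,\dots,x_{j-1}$, assumed to satisfy (11), and on the entries of $x_j$ outside $J$. Consider $M=(p_rx_i(r))_{i<j,\,r\in J}$. The Gram matrix of the earlier columns under $p$ has norm at most 3. Hence
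$$\|M\|_2^2\le6v,\qquad\|M\|_F^2\ge(j-1)\max\{v\rho,\ \rho^2/k\}.$$
For large $C$ we have $\|M\|_F/2>2/\sqrt d$. But (11) requires the vector $(\langle x_i,x_j\rangle_p)_{i<j}$ to have norm at most $2/\sqrt d$. By (F5), this has conditional probability $\exp(-\Omega(d/\log k))$.

So (11) has probability $\exp(-\Omega(C^2k\log k))$, and the union bound succeeds for large $C$. ■

**Conclusions:** Under the hardest product distribution, average margin complexity is a spectral quantity. It equals the generalized Forster bound, and a single sub-matrix witnesses it up to a constant factor. Its relation to the SQ-dimension depends on whether the row distribution may change. For a fixed distribution, the cubic bound of Kallweit and Simon is tight. When both parameters are maximized over distributions, the exponent drops to at most $9/4$.

**Open Problems:** Is the optimal exponent in Corollary 12 equal to 2? Our exponent arises from balancing the error $t^8$ against $1/(t\sqrt k)$. The power 8 appears because Lemma 7 stops at seven columns. Eight columns admit approximate relations $x_{e_1}+x_{e_2}\approx x_{e_3}+x_{e_4}$ in which no two terms nearly coincide. An analogue of Lemma 4 for such relations would be the next step. It would also be interesting to know whether the distribution in Theorem 11 can be found in polynomial time.

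## A Proof of Lemma 5

We show by induction on $j$ that, for a large constant $C$, the bound $\beta(C\log k)^j$ fails with probability at most $\epsilon_j$. Here $\epsilon_0=0$ and $\epsilon_j=(N+1)\epsilon_{j-1}+k^{-10}$, so that $\epsilon_4=o(1)$. The case $j=0$ is the hypothesis.

Let $j\ge1$, $R=\beta(C\log k)^{j-1}$, and $Y_a=\sum_{\max V=a}h_V$. Conditioned on $x_a$, the sum $Y_a$ is of order $j-1$ and satisfies the hypothesis with the same $\beta$. The same is true of
$$\sum_a\mathbb E[Y_a\mid x_1,\dots,x_{a-1}]=\sum_{|V'|=j-1}\Big(\sum_{a>\max V'}\mathbb E[h_{V'\cup\{a\}}\mid x_{V'}]\Big),$$
where $\max\emptyset=0$. In both cases, the sums to be bounded are sub-sums of those in the hypothesis. So these $N+1$ operators all have norm at most $R$, except with probability $(N+1)\epsilon_{j-1}$.

Put $Y'_a=Y_a\mathbf 1[\|Y_a\|\le R]$ and $Z_a=Y'_a-\mathbb E[Y'_a\mid\text{past}]$. Then $\|Z_a\|\le R$ and $\mathbb E[Z_a^2\mid\text{past}]\preceq R\,\mathbb E[Y_a\mid\text{past}]$. On the event above,
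$$\sum_aY_a\preceq\sum_aZ_a+RI\qquad\text{and}\qquad\Big\|\sum_a\mathbb E[Z_a^2\mid\text{past}]\Big\|\le R^2 .$$
Since $\dim\mathcal H\le2k$, (F2) with $y=C\log k-1$ completes the induction. ■

## B Proof of Lemma 10

Let $s_a$ be the indicator of $a\in S$, and put $c_{W,j}=\sum_{V\supseteq W,\,|V|=j}\hat w(V)$. For every $\tau$,
$$w_j(S)=\sum_{|W|\le j}c_{W,j}\,\tau^{j-|W|}\prod_{a\in W}(s_a-\tau).$$
With $\tau=1/2$, orthogonality gives $\mathbb E\,w_j(\mathcal P_{1/2})^2=4^{-j}\sum_Wc_{W,j}^2$. With $\tau=t$, we obtain
$$w(S)=\sum_Wb_W\prod_{a\in W}(s_a-t),\qquad b_W=\hat w(W)+\sum_{j>|W|}t^{j-|W|}c_{W,j}.$$
Consequently $\sum_Wb_W^2=O(\nu^2)$ and $\max_W|b_W|=O(\alpha+t\nu)$.

Let $S=\mathcal P_t$, and let $s'$ be an independent copy of $s$. By Jensen's inequality, replacing each $s_a-t$ by $s_a-s'_a$ does not decrease the $\ell$-th moment. The difference $s_a-s'_a$ is distributed as a uniform sign times an independent Bernoulli variable $\zeta_a$ of mean at most $2t$. Applying (F4) to the signs gives
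$$\mathbb E\,w(S)^\ell\le\ell^{7\ell/2}\,\mathbb E\,Z^{\ell/2},\qquad Z=\sum_Wb_W^2\prod_{a\in W}\zeta_a .$$
For every set $U$ with $|U|\le4\ell$, separating the terms with $W\subseteq U$ from the others shows that
$$\mathbb E[Z\mid\zeta_a=1\text{ for all }a\in U]\le(4\ell+1)^7\max_Wb_W^2+2t\sum_Wb_W^2=:\beta .$$
For $i<\ell/2$, the power $Z^i$ is a non-negative combination of monomials in at most $4\ell$ variables each. Hence $\mathbb EZ^{i+1}\le\beta\,\mathbb EZ^i$. It follows that
$$\big(\mathbb E\,w(S)^\ell\big)^{1/\ell}\le\ell^{7/2}\sqrt\beta=O\big(\ell^7(\alpha+\sqrt t\,\nu)\big).\qquad■$$
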